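# Semantic k-Anonymity with a Random Seed Is Polynomially Equivalent to Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic $k$-anonymity requires that every tuple can be deleted, or replaced by any of $k-1$ other tuples of the dataset, without changing the output. We determine what can be computed under this requirement when the curator picks the algorithm with a data-independent random seed and the requirement must hold for every seed. On finite domains, it solves the same statistical tasks as approximate differential privacy. The sample sizes are polynomially related and independent of the domain, and the error grows by an arbitrarily small constant.

In one direction, let a $(1,\delta)$-differentially private algorithm use $m$ tuples, with $\delta$ a sufficiently small inverse polynomial. Its output on a random sample can be simulated from $\tilde O(km^2)$ tuples by a scheme that is semantically $k$-anonymous for every seed, and also differentially private if the seed is secret. This simulation is not computationally efficient. In the other direction, every semantically $k$-anonymous algorithm on $n\ge k$ tuples becomes $(1,2^{-\Omega(k)})$-differentially private after resampling from $O(n^2/k)$ tuples. Both quadratic overheads are necessary up to logarithmic factors, the first for simulation on every dataset. The equivalence fails without the seed, and it fails for crowd-blending privacy.

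## 1. INTRODUCTION

Two ideas have shaped microdata publishing. One is that an individual is safe when hidden in a crowd, as in $k$-anonymity [22]. The other is that the output distribution should barely depend on any individual, as in differential privacy [10].

Li and Li [20] pointed out a weakness in each. Syntactic $k$-anonymity places no constraint on the algorithm. Approximate differential privacy promises nothing when its $\delta$-event occurs, and so permits an algorithm that occasionally prints a tuple. They proposed *semantic $k$-anonymity*, an algorithmic notion with no failure probability. They then gave a method for publishing frequency counts that satisfies it together with $(\epsilon,\delta)$-differential privacy.

This leaves a basic question. *Is hiding in a crowd suited only to histogram-like releases, or can it do whatever differential privacy can do?* Later work showed that certain crowd-based algorithms become differentially private after sampling [12, 19]. We know of no general converse for a crowd-based notion that has no failure probability and covers approximate differential privacy.

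The answer depends on a detail of the definition in [20]: a tuple's crowd may depend on the rest of the dataset. This freedom, together with a random seed, gives the full power of differential privacy.

**Contributions & Organization.** All domains are finite, and no upper bound depends on their size. A *scheme* is an algorithm chosen by a data-independent seed, and it must satisfy the definition for every seed.

First, we turn any $(1,\delta)$-differentially private algorithm on $m$ tuples, with $\delta$ a sufficiently small inverse polynomial, into a semantically $k$-anonymous scheme on $\tilde O(km^2)$ tuples (Theorem 1). On every dataset of that size, the scheme's output is close in distribution to that of the original algorithm on a random sample. With a secret seed, the scheme is also differentially private. We make no claim about running time.

Second, we give one resampling procedure that makes every semantically $k$-anonymous scheme differentially private, with $\delta$ exponentially small in $k$ (Theorem 2). Together these results give the equivalence for all statistical tasks and all $k\ge2$ (Corollary 1).

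Third, we show that the overhead $n^2/k$ of resampling is optimal up to a logarithmic factor (Theorem 3). Simulation on every dataset requires order $m^2+km$ tuples, up to logarithmic factors (Theorem 4).

Fourth, we show that both ingredients are needed. No domain-independent equivalence holds if crowds are fixed in advance, as in crowd-blending privacy (Theorem 5), or if the seed is removed (Theorem 6).

Section 2 gives the definitions. Sections 3 and 4 prove the two directions, and Section 5 gives the lower bounds. Section 6 discusses related work and Section 7 concludes.

## 2. PRIVACY NOTIONS

A dataset is a finite multiset of tuples with values in a finite set $X$. Outputs lie in a finite set $Y$ or equal a refusal symbol $\bot$. We write $A(D)\approx_\epsilon A(D')$ if the probabilities of every output under the two distributions are within a factor $e^\epsilon$. Logarithms are to base 2.

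### 2.1 Differential Privacy

DEFINITION 1 (DIFFERENTIAL PRIVACY [10]). *An algorithm $M$ on inputs of a fixed size is $(\epsilon,\delta)$-DP if*
$$\Pr[M(D)\in B]\le e^\epsilon\Pr[M(\tilde D)\in B]+\delta$$
*for every set $B$ of outputs and all $D,\tilde D$ that differ by replacing one tuple.*

This is the now standard version, which [20] mentions as the weaker of two variants. Our examples use the following consequence of private histograms [4, 18].

FACT 1 (PRIVATE VOTING). *There is a constant $C_0$ with the following property. For each $\delta\in(0,1/2)$, some $(1,\delta)$-DP algorithm takes a list of votes, each blank or in $Y$, and outputs $y$ with probability at least $0.99$ whenever at least $C_0\log(1/\delta)$ votes are $y$ and the rest are blank.*

### 2.2 Hiding in a Crowd

Throughout, $k\ge2$.

DEFINITION 2 (SEMANTIC $(k,\epsilon)$-ANONYMITY [20]). *An algorithm $A$ is semantically $(k,\epsilon)$-anonymous if, for every dataset $D$ of any size and every tuple $t\in D$, one of the following holds.*

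1. *$A(D-t)\approx_\epsilon A(D)$.*
2. *There are $k-1$ other tuples $u\in D$ with $A(D-t+u)\approx_\epsilon A(D)$.*

*When $\epsilon=0$, we call $A$ semantically $k$-anonymous.*

As in [20], tuples are counted with multiplicity, and other copies of $t$ count. Call a value, and each tuple with that value, *heavy* if its multiplicity is at least $k$, and *light* otherwise. Heavy tuples satisfy Condition 2 automatically.

DEFINITION 3 (CROWD-BLENDING [12]). *Values $x$ and $x'$ blend if $A(D+x)\approx_\epsilon A(D+x')$ for every $D$. The algorithm is $(k,\epsilon)$-crowd-blending if, in every dataset, each tuple satisfies Condition 1 or blends with $k-1$ other tuples.*

Crowd-blending implies Definition 2. It is more restrictive because two tuples must be interchangeable in all datasets.

### 2.3 Seeds and Tasks

DEFINITION 4 (SCHEMES). *A scheme is a family of algorithms $A_r$ with a distribution on the seed $r$, which is drawn independently of the data. It is deterministic, semantically $(k,\epsilon)$-anonymous, or crowd-blending if every $A_r$ is.*

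A curator who draws a recoding at random and then applies the generalization and suppression algorithm of [20] is using a scheme. Utility is averaged over the seed, but anonymity holds even if the seed is leaked or chosen maliciously.

A *statistical task* is a family of distributions on $X$, each with a set of valid outputs. The *error* of an algorithm or scheme with $n$ tuples is the largest probability, over the family, of an invalid output on $n$ independent draws.

## 3. FROM DIFFERENTIAL PRIVACY TO K-ANONYMITY

Let $M$ take sequences of $m$ tuples. Let $Q_D$ be its output distribution on $m$ uniform draws, with replacement, from $D$.

THEOREM 1. *There is a constant $C$ with the following property. Let $\beta,\epsilon\in(0,1]$ and $\eta=\beta\epsilon/20$. Let $M$ be $(1,\delta)$-DP with $0<\delta\le\eta^2/(4m)$, and suppose that $N\ge2$ and*
$$N\ \ge\ \frac{C\,km}{\eta}\Big(m\log N+\log\frac1\delta\Big)\Big(\log k+\frac1\eta\Big).$$
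*Then there is a deterministic semantically $k$-anonymous scheme such that, on datasets of size $N$:*

*(a) its output on every $D$ is within total variation distance $\beta$ of $Q_D$;*

*(b) with the seed kept secret, it is $(\epsilon,\,5m\delta/\eta)$-DP.*

Anonymity adds a guarantee that holds with probability one. Fix any seed and any $N-1$ tuples. As the last tuple ranges over $X$, the output takes at most $1+(N-1)/(k-1)$ values. Indeed, each value other than the output on the fixed tuples alone needs its own $k-1$ replacements. So on a large domain, no seed makes the scheme print an arbitrary tuple.

### 3.1 Why Is Stability Not Enough?

With suitably correlated coins, a subsampled private algorithm rarely changes its output when one tuple changes. Definition 2 asks for much more, because it also applies to the dataset obtained after a replacement, and then to the next one. An attacker can continue until only $N/k$ distinct values remain, and the output must stay exactly the same throughout.

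We treat this as a game. Near the original dataset, a robust form of correlated sampling keeps the output fixed. During that time, we steer the replacements so that a representative sample becomes heavy, which puts it beyond attack. We then record the remaining information about the output in the multiplicities of the heavy values. After that, light tuples can simply be deleted.

### 3.2 The Construction

Set
$$b=\lceil m\log N+\log(1/\delta)\rceil,\qquad \omega=\lceil 6bk/\eta\rceil,\qquad \kappa=k(3+\ln k),$$
$$T=\lceil4b\kappa\rceil+2b+\omega+k .$$
Choose $C$ so that $N\ge4emT/\eta$. Note that $b\ge m$.

Write $M_S(y)=\Pr[M(S)=y]$. For a dataset $D$ of any size and a set $V\subseteq X$, define
$$q_D(y)=N^{-m}\sum_{S\in D^m}M_S(y),\qquad \sigma_V(y)=\sum_{S\in V^m}M_S(y).$$
The first sum counts tuples with multiplicity. Thus $q_D$ is monotone in $D$, and it equals $Q_D$ when $|D|=N$. For $|D|=N$, let
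$$q_D^{a}(y)=\min\{q_{D'}(y):D'\subseteq D,\ |D'|\ge N-a\}.$$

**The seed.** The seed has three independent parts:

- independent rate-one exponential variables $E_y>0$, for $y\in Y$;
- a uniform residue $\rho$ modulo $\omega$;
- a uniform string $\pi\in\{0,1\}^b$.

Fix orders on $X$ and $Y$. We use them to break ties, and we treat division by zero as giving $\infty$.

**Locked datasets.** Let $H(D)$ be the multiset of heavy tuples and $V(D)$ the set of heavy values. A dataset with $|D|\le N$ is *locked* if the following hold.

- **Condition (L1):** $|V(D)|\ge2b+1$.
- **Condition (L2):** $|H(D)|\equiv\rho\pmod\omega$.
- **Condition (L3):** the parities of the multiplicities of the first $b$ heavy values spell $\pi$.

The parities of the next $b$ heavy values encode an index $j\in\{1,\dots,2^b\}$. The *label* of a locked dataset is the $j$-th element of $Y$ in increasing order of $E_y/\sigma_{V(D)}(y)$, or $\bot$ if $j>|Y|$. It depends only on $H(D)$.

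**Unlocked datasets.** The label of an unlocked dataset of size $N$ is the $y$ that minimizes $E_y/q^T_D(y)$. Other unlocked datasets have no label.

**The algorithm.** Call a family $\mathcal G$ of labeled datasets *closed* if the following holds. For every unlocked $D\in\mathcal G$ and every light $t\in D$, there are $k-1$ other tuples $u\in D$ such that $D-t+u$ lies in $\mathcal G$ and has the same label as $D$.

Unions of closed families are closed. So there is a largest closed family $\mathcal G^*$, and it contains every locked dataset. The algorithm $A_r$ outputs the label of $D$ if $D\in\mathcal G^*$, and $\bot$ otherwise.

LEMMA 1. *Every $A_r$ is semantically $k$-anonymous.*

PROOF. If $|D|>N$, the output is $\bot$ before and after any replacement, and $D$ has at least $k$ tuples. So let $|D|\le N$, and let $t$ be light. Then $H(D-t)=H(D)$. There are three cases.

If $D$ is locked, then $D-t$ is locked with the same label. If $D$ is unlocked and in $\mathcal G^*$, closure gives Condition 2. Otherwise $A_r(D)=\bot$. In that case $D-t$ is unlocked and has fewer than $N$ tuples, so $A_r(D-t)=\bot$. □

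It remains to show that each fixed dataset of size $N$ is likely to lie in $\mathcal G^*$. Fix such a $D$ and write $Q=Q_D$.

### 3.3 Sturdy Outputs

We first show that a typical output does not rely on any small set of tuples, even a set chosen after seeing the output.

LEMMA 2. *Let $B\subseteq Y$. For each $y\in B$ and each sequence $s$ of fewer than $m$ tuples, let $R(y,s)$ be a set of at most $2T$ tuples of $D$. Draw $S=(s_1,\dots,s_m)$ uniformly from $D^m$ and let $y=M(S)$. Then*
$$\Pr[y\in B\text{ and }s_i\in R(y,s_{<i})\text{ for some }i]\le\tfrac\eta2Q(B)+m\delta .$$

PROOF. Fix $i$, and obtain $S'$ from $S$ by redrawing $s_i$ independently. For fixed $S$ and $S'$, apply differential privacy to the set $\{y\in B:s_i\in R(y,s_{<i})\}$, and then average.

The tuple $s_i$ is independent of $(S',M(S'))$, and $M(S')$ has distribution $Q$. So the event for this $i$ has probability at most $e(2T/N)Q(B)+\delta$. Sum over $i$ and use $N\ge4emT/\eta$. □

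Call a sequence $S\in D^m$ *good for $y$* if $M_S(y)\ge Q(y)/2$. Recursively, call a shorter sequence good for $y$ if more than $2T$ tuples of $D$ extend it by one step to a good sequence. Goodness depends only on the values in the sequence.

An output $y$ with $Q(y)>0$ is *sturdy* if the following hold.

- **Condition (S1):** $q_D^{2T}(y)\ge(1-\eta)Q(y)$.
- **Condition (S2):** the empty sequence is good for $y$.

LEMMA 3. *The outputs that are not sturdy have total $Q$-probability at most $4m\delta/\eta\le\eta$.*

PROOF. Let $B_1$ be the set of outputs violating (S1). For $y\in B_1$, let $R(y,\cdot)$ be a set of at most $2T$ tuples whose deletion witnesses the violation. The probability that $M(S)=y$ and $S$ meets this set exceeds $\eta Q(y)$. Lemma 2 gives $\eta Q(B_1)\le\frac\eta2Q(B_1)+m\delta$, so $Q(B_1)\le2m\delta/\eta$.

Let $B_2$ be the set of outputs violating (S2). If $s$ is not good for $y$, let $R(y,s)$ consist of the at most $2T$ tuples that extend it to a good sequence. Otherwise let $R(y,s)$ be empty.

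The probability that $M(S)=y$ and $S$ is not good for $y$ is at most $Q(y)/2$. If $S$ is good for $y\in B_2$, then some prefix that is not good is followed by a good one, so $s_i\in R(y,s_{<i})$ for some $i$. Hence
$$Q(B_2)\le\tfrac12Q(B_2)+\tfrac\eta2Q(B_2)+m\delta .$$
This gives $Q(B_2)\le2m\delta/(1-\eta)\le2m\delta/\eta$. □

### 3.4 The Replacement Game

In each round, an attacker picks a light tuple $t$ of the current dataset. The defender offers $k-1$ other tuples, and the attacker replaces $t$ with a copy of one of them. Play stops at a locked dataset or at one with no light tuples. It may also continue forever.

Suppose the defender has a strategy from $D$ under which every reachable dataset has label $y$. Then the reachable datasets form a closed family, so $A_r(D)=y$.

The *distance* between datasets $D_1,D_2$ of equal size is the size of the multiset difference $D_1\setminus D_2$. Note that heavy values stay heavy throughout the game.

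LEMMA 4 (PROMOTION). *Let $W$ be a set of light values with total multiplicity at least $k$. The defender can play so that the heavy part is unchanged until, if ever, one value of $W$ reaches multiplicity $k$. Up to and including that moment, the dataset stays within distance $\kappa$ of its starting position.*

PROOF. The defender keeps a pool of values, initially $W$. Before each round, she discards values from the pool as long as at least $k$ tuples remain in it. She always offers $k-1$ pool tuples other than the attacked one.

Suppose the pruned pool has $d$ values and $c$ tuples. Then $d\ge2$, because its values are light. Discarding its rarest value would leave at most $k-1$ tuples. Therefore $d\le k$ and
$$k\le c\le k-1+\frac{k-1}{d-1}.$$

An attack inside the pool leaves $c$ unchanged, and an attack outside it increases $c$ by one. So at most $(k-1)/(d-1)$ outside attacks occur while the pool has $d$ values. Summing over $d$, there are at most $k(1+\ln k)$ outside attacks.

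A starting tuple can be lost only through an outside attack or by belonging to the first pruned pool. That pool has at most $2k$ tuples. □

For a sturdy $y$, let $Z=E_y/Q(y)$. Let $\sigma=\sigma_U$, where $U$ is the set of values in $D$. Consider three conditions on the seed.

- **Condition (F1):** $E_{y'}>Q(y')Z/(1-\eta)$ for all $y'\ne y$.
- **Condition (F2):** fewer than $2^b$ outputs $y'\neq y$ have $E_{y'}\le2Z\sigma(y')$.
- **Condition (F3):** $\rho\not\equiv|H(D)|+i\pmod\omega$ for all $0\le i\le5bk$.

LEMMA 5. *If $y$ is sturdy and (F1)–(F3) hold, then $A_r(D)=y$.*

PROOF. We first show that every unlocked $D'$ of size $N$ within distance $T$ of $D$ has label $y$. For $y'\ne y$,
$$q^T_{D'}(y')\le q_{D\cap D'}(y')\le Q(y').$$
Any $N-T$ tuples of $D'$ include at least $N-2T$ tuples of $D$. So (S1) gives $q^T_{D'}(y)\ge(1-\eta)Q(y)$. By (F1), $y$ is the unique minimizer.

The defender now plays in four stages. We check below that play stays within distance $T$ of $D$.

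*Stage 1: make a good sequence heavy.* Start from the empty sequence, which is good by (S2). The values that extend the current good sequence to a good one had total multiplicity above $2T$ in $D$. They therefore still have total multiplicity at least $k$. If one of them is heavy, append it. Otherwise promote one by Lemma 4 and append it. After $m$ steps, all values of some good $S\in D^m$ are heavy.

*Stage 2: obtain $2b+1$ heavy values.* While there are at most $2b$ heavy values and at least $k$ light tuples, promote a light value. If fewer than $k$ light tuples remain while there are still at most $2b$ heavy values, answer every further attack with $k-1$ copies of a heavy value. In that case play ends in fewer than $k$ rounds, and (L1) never holds.

*Stage 3: write the index.* The set $V$ of heavy values is now final. Since $S\in V^m$, we have $\sigma_V(y)\ge Q(y)/2$, and so $E_y/\sigma_V(y)\le2Z$. Also $\sigma_V\le\sigma$. By (F2), the rank $j$ of $y$ in the order used by locked datasets is at most $2^b$.

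By offering $k-1$ copies of a heavy value, the defender increases its multiplicity by one. In at most $2b$ rounds, she makes the first $2b$ parities spell $\pi$ and $j$.

*Stage 4: lock.* She keeps increasing the multiplicity of the $(2b+1)$-st heavy value. Within $\omega$ rounds (L2) holds, and the dataset is then locked with label $y$. If the light tuples run out earlier, play simply stops.

There are at most $m+2b+1\le4b$ promotions. So the distance from $D$ never exceeds $4b\kappa+2b+\omega+k\le T$.

Apart from the exceptional ending of Stage 2, the heavy part grows by at most $4bk+2b\le5bk$ before Stage 4. By (F3), no earlier dataset is locked. Thus every reachable dataset has label $y$. □

### 3.5 Utility and Privacy Analysis

PROOF OF THEOREM 1. Let $y$ be sturdy, and put
$$\lambda=Q(y)+\frac{1-Q(y)}{1-\eta}\in\Big[1,\frac1{1-\eta}\Big].$$
The variable $Z$ is exponential with rate $Q(y)$. Integrating over $Z$ gives $\Pr[\text{(F1)}]=Q(y)/\lambda\ge(1-\eta)Q(y)$. Given (F1), $Z$ is exponential with rate $\lambda$, so its mean is at most $1$.

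Given (F1) and $Z$, each other $E_{y'}$ is a rate-one exponential plus a nonnegative shift. It is therefore at most $v$ with probability at most $v$. Since $\sum_{y'}\sigma(y')\le N^m$, the count in (F2) has conditional mean at most $2N^m$. By Markov's inequality, (F2) fails with conditional probability at most $2N^m2^{-b}\le2\delta\le\eta$.

Condition (F3) is independent of (F1) and (F2), and fails with probability at most $\eta$. Lemma 5 now gives $\Pr[A_r(D)=y]\ge(1-3\eta)Q(y)$. By Lemma 3, for every $B\subseteq Y$,
$$\Pr[A_r(D)\in B]\ge(1-3\eta)\big(Q_D(B)-4m\delta/\eta\big).\tag{1}$$
In particular, $\Pr[A_r(D)=\bot]\le4\eta$.

For an upper bound, note that (L3) holds with probability at most $2^{-b}\le\delta$. The minimizer of $E_y/q_D^T(y)$ equals $y$ with probability $q_D^T(y)/\sum_{y'}q_D^T(y')$. The numerator is at most $Q(y)$. The denominator is at least $(1-\eta)^2$, by (S1) and Lemma 3. Hence
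$$\Pr[A_r(D)\in B]\le(1-\eta)^{-2}Q_D(B)+\delta.\tag{2}$$

Let $\tilde D$ be a neighbor of $D$, and switch the $m$ draws from $D$ to $\tilde D$ one at a time. The differing tuple is drawn with probability $1/N$. So by the privacy of $M$, the probability of $B$ before a switch is at most $1+e/N$ times its probability afterwards, plus $\delta/N$. Thus
$$Q_D(B)\le e^\eta\big(Q_{\tilde D}(B)+\delta\big).\tag{3}$$
Combining (2), (3), and (1) for $\tilde D$, and using $\eta\le1/20$, we get
$$\Pr[A_r(D)\in B]\le e^{7\eta}\Pr[A_r(\tilde D)\in B]+5m\delta/\eta .$$

Finally, with probability $\beta/2$, let the seed select the constant algorithm $\bot$ instead. This preserves anonymity and the last inequality. The probability of $\bot$ now lies in $[\beta/2,\ \beta/2+4\eta]$ on every dataset of size $N$. It therefore varies by a factor of at most $1+8\eta/\beta\le e^\epsilon$. Since $7\eta\le\epsilon$, this proves (b).

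The total variation distance from $Q_D$ is at most $\beta/2+3\eta+\eta\le\beta$, which proves (a). □

## 4. FROM K-ANONYMITY TO DIFFERENTIAL PRIVACY

### 4.1 Resampling

Definition 2 compares a dataset with one in which a tuple is missing or duplicated. Our sampler occasionally produces such datasets on purpose.

Let $n\ge k$, $h=\lceil k/12\rceil$, and $\theta=\beta/2$. Given $N$ tuples, the sampler does the following.

1. Choose integers $i,j\ge0$ with $i+j\le h$, with probability proportional to $\theta^{i+j}$.
2. Choose a uniform set of $s=n-i-j$ positions.
3. Give these positions positive multiplicities with total $n-i$, uniformly among all ways of doing so.

With probability at least $(1-\theta)^2\ge1-\beta$, we have $i=j=0$. The result is then an ordinary random subset of size $n$.

THEOREM 2. *Let $\beta,\epsilon\in(0,1]$, $n\ge k$, and $N\ge88n^2/(\beta\epsilon k)$. Running any semantically $(k,1)$-anonymous scheme on the sampler's output is $(\epsilon,\ \beta^{\lceil k/12\rceil}n/N)$-DP. This holds even if the scheme's seed is published.*

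PROOF. Fix the seed, a set $B$ of outputs, and the position $t$ at which two neighboring inputs differ. Describe a sample by its multiplicity vector $c$. Let $f(c)$ be the probability of an output in $B$ when the sample is taken from the first input.

A vector of type $(i,j)$ has probability
$$w(i,j)\ \propto\ \theta^{i+j}\Big/\binom Ns\binom{n-i-1}{j}.$$
Put $g=2n/(\theta N)$. For $i+j<h$, using $N\geq 2n$, we obtain
$$\frac{w(i,j)}{w(i+1,j)}\le g,\qquad \frac{w(i,j)}{w(i,j+1)}\le g\,\frac{n-1}{j+1},\qquad \frac{w(i,j)}{w(i+1,j-1)}=\frac j{n-i-1}\le\frac{h-1}{n-h},\tag{4}$$
where the last ratio is for $j\ge1$.

Let $F_0$ be the probability-weighted sum of $f(c)$ over all vectors with $c_t=0$. For $a\ge1$, let $F_a$ be the same sum over vectors with $c_t=a$ and $i+j<h$. Such vectors have $a\le j+1\le h$.

If Condition 2 holds for a copy of tuple $t$, then at least $k-a$ of its replacements come from other positions. So, whichever condition holds,
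$$f(c)\le e\,f(c-\mathbf 1_t)+\frac e{k-a}\sum_{u\ne t}c_u\,f(c-\mathbf 1_t+\mathbf 1_u).\tag{5}$$
We sum (5) over $c$. A given vector $c'$ appears in the second term with coefficients $c_u=c'_u-1$. These add up to at most the second coordinate of the type of $c'$.

For $a=1$, deletion leads to type $(i+1,j)$ and replacement leads to type $(i,j+1)$. By (4),
$$F_1\le eg\Big(1+\frac{n-1}{k-1}\Big)F_0\le\frac{8en^2}{\theta kN}F_0 .$$

For $a\ge2$, deletion leads to type $(i+1,j-1)$ and replacement preserves the type. Since $k-h\ge11(h-1)$,
$$F_a\le e\Big(\frac{h-1}{n-h}+\frac{h-1}{k-h}\Big)F_{a-1}\le\tfrac12F_{a-1}.$$
Thus $\sum_{a\ge1}F_a\le2F_1\le\epsilon F_0$.

The remaining vectors have $c_t\ge1$ and $i+j=h$. Their total probability is at most $(h+1)\theta^hn/N\le\beta^hn/N$.

The sum $F_0$ does not depend on the value at position $t$. It is therefore at most the probability of $B$ on the second input. This proves the bound for each seed, and averaging proves it for the seed and output together. □

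### 4.2 The Equivalence

COROLLARY 1. *Fix a statistical task and $\beta\in(0,1]$.*

*(a) Suppose a $(1,\delta)$-DP algorithm has error $\alpha$ with $m$ tuples, where $\delta\le\beta^2/(1600m)$. Then for every $k$, a deterministic semantically $k$-anonymous scheme has error at most $\alpha+2\beta$ with $\tilde O(km^2/\beta^2)$ tuples.*

*(b) Suppose a semantically $(k,1)$-anonymous scheme has error $\alpha$ with $n\ge k$ tuples. Then for every $\delta\in(0,1/2)$, a $(1,\delta)$-DP algorithm has error at most $\alpha+\beta$ with $\mathrm{poly}(n,1/\beta,\log(1/\delta))$ tuples. If $\delta\ge\beta^{\lceil k/12\rceil}$, then $O(n^2/(\beta k))$ tuples suffice.*

PROOF. For (a), raise $\delta$ to $\beta^2/(1600m)$ and apply Theorem 1 with $\epsilon=1$. The $m$ draws hit distinct positions except with probability $m^2/N\le\beta$. When they do, they form an independent sample from the underlying distribution.

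The last claim of (b) is Theorem 2. For general $\delta$ we use three steps.

1. Apply Theorem 2 with crowd size $2$ and with $\beta^2/(25600n)$ in place of $\beta$. The resulting algorithm meets the hypothesis of (a) with $\beta/4$.
2. Apply (a) with $\beta/4$ and crowd size $\lceil12\log(1/\delta)\rceil$.
3. Apply Theorem 2 again with $\beta/4$.

Each step has polynomial overhead, and the added errors total at most $\beta$. □

**High-dimensional microdata.** Let $X=\{0,1\}^d$ and let $\mathcal Q$ be any set of counting queries. Private multiplicative weights [14, 15] outputs a synthetic table that answers all of $\mathcal Q$ to any fixed constant accuracy. It uses $m=\tilde O(\sqrt d\log|\mathcal Q|)$ tuples for inverse polynomial $\delta$.

Theorem 1 therefore publishes such a table under both privacy notions, with high constant probability, from $\tilde O(kd\log^2|\mathcal Q|)$ tuples. For all marginals of a fixed order, this is nearly linear in the dimension.

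## 5. LIMITS OF THE EQUIVALENCE

### 5.1 The Overheads

THEOREM 3. *For every $k$ and every sufficiently large even $L$, there is a task that a single deterministic semantically $k$-anonymous algorithm solves with error $1/5$ from $n=\Theta(L(k+\log L))$ tuples. Every $(1,1/N)$-DP algorithm on $N$ tuples with error $1/3$ on this task needs $N=\Omega(n^2/(k+\log n))$.*

PROOF. The domain consists of *ordinary* values $\mathbb Z_{10L}$ and *special* values $1^*,\dots,L^*$. A distribution is specified by a set $W$ of $L/2$ special values. A tuple is uniform in $W$ with probability $4/n$, and is otherwise a uniform ordinary value. The valid outputs are the elements of $W$.

The algorithm outputs $\bot$ if some element of $\mathbb Z_{10L}$ occurs fewer than $k$ times. Otherwise, let $z$ be the sum of the ordinary tuples modulo $10L$. If $z\in\{1,\dots,L\}$, it outputs $z^*$. If not, it outputs the least special value present, or $\bot$ if there is none.

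In the first case, every deletion preserves the output. In the other cases, all ordinary tuples are heavy, so only special tuples need checking. If $z\in\{1,\dots,L\}$, a special tuple can be deleted. Otherwise, if the output is $y^*$, a special tuple can be replaced by any of the $k$ or more copies of the ordinary value $y-z$. So the algorithm is semantically $k$-anonymous.

It errs only if an ordinary value is light, no special value appears, or $z\in\{1,\dots,L\}$. With a large enough constant in $n$, these events have probabilities at most $0.02$, $e^{-4}$, and $0.1$.

For the lower bound, choose $W$ uniformly. Given the sample, an unseen value lies in $W$ with probability at most $1/2$. So a private algorithm with error $1/3$ must output a special value from its sample with probability at least $1/6$.

Redrawing one tuple and applying differential privacy shows that this tuple is special and equals the output with probability at most $(4/n)(2e/L+1/N)$. Summing over the $N$ tuples gives $N=\Omega(nL)$. □

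This algorithm usually prints the value of a lone special tuple. So, contrary to the reading suggested in [20], Definition 2 alone does not prevent the disclosure of an outlier's value. This is one reason to want both guarantees of Theorem 1.

THEOREM 4. *Let $\delta\in(0,1/2)$ and let $N\ge k$ be even. There is a $(1,\delta)$-DP algorithm $M$ on*
$$m=O\big(\min\{\sqrt N,\ N/k\}\log(1/\delta)\big)$$
*tuples such that no semantically $(k,1)$-anonymous scheme is within total variation distance $1/2$ of $Q_D$ on every dataset $D$ of size $N$.*

PROOF. See the appendix. □

Up to logarithmic factors, the bound in Theorem 1 is thus optimal in $m$ for fixed $k$, and its linear dependence on $k$ is necessary. We have not shown that the product $km^2$ is necessary. Theorem 4 also concerns simulation on every dataset, and not statistical tasks.

### 5.2 Are Both Ingredients Needed?

The next two tasks are solved under $(1,\delta)$-DP with error $1/10$ from $O(\log(1/\delta))$ tuples. By Corollary 1, semantically $k$-anonymous schemes solve them with error $1/3$ from $\tilde O(k)$ tuples, whatever the size of the domain.

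THEOREM 5. *Let $p$ be prime. Consider the task of identifying a non-vertical line in $\mathbb F_p^2$ from uniform points on it. Every $(2,1)$-crowd-blending scheme with error $1/3$ needs $\Omega(\log p/\log\log p)$ tuples.*

THEOREM 6. *For every $d$, there is a task with the private sample size stated above on which every single semantically $(2,1)$-anonymous algorithm with error $1/3$ needs $\Omega(\log d/\log\log d)$ tuples. The algorithm may be randomized, but it has no seed.*

Both proofs are in the appendix. Theorem 6 is consistent with Theorem 1 because crowds in a scheme may depend on the seed. A mixture of algorithms that satisfy Definition 2 need not satisfy it. Kifer and Lin [17] proposed closure under such mixtures as an axiom for privacy definitions, and Definition 4 supplies that closure.

## 6. RELATED WORK

Semantic $k$-anonymity, and the goal of achieving it together with $(\epsilon,\delta)$-DP, are due to Li and Li [20]. Li, Qardaji and Su [19] proved that sampling followed by safe $k$-anonymization is differentially private. Gehrke et al. [12] introduced crowd-blending and showed that sampling upgrades it to zero-knowledge privacy, and hence to differential privacy.

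These are the closest predecessors of Theorem 2, and the idea of charging a tuple's effect to its crowd comes from them. They need only a constant sampling rate, but their crowds are fixed in advance or selected privately. Theorem 2 allows arbitrary dataset-dependent crowds, and Theorem 3 shows that these need a much lower rate.

Bindschaedler et al. [2] obtain differential privacy from a randomized crowd test on synthetic records. Domingo-Ferrer and Soria-Comas [9] relate $t$-closeness to differential privacy under assumptions on the adversary. Neither gives a conversion for arbitrary algorithms. Cohen and Nissim [7] show that syntactic $k$-anonymity permits singling out, while differential privacy prevents it.

Bun et al. [3], building on Ghazi, Kumar and Manurangsi [13], proved that differential privacy and replicability are equivalent for statistical tasks with finite output spaces. We follow them in the form of the equivalence and in using correlated sampling, here through the standard exponential clocks. Replicability requires agreement with high probability on random samples. Our setting requires exact agreement on adversarial datasets, which is why we need the game and the lock.

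Lemma 2 uses the redrawing argument familiar from adaptive data analysis [1]. The harmonic sum in Lemma 4 resembles the analysis of the box game [6]. Feldman and Xiao [11] used lines to separate pure from approximate private learning. The last step of Theorem 6 follows topological lower bounds for list replicability [5, 8]. See [16] for the role of shared randomness in stability.

## 7. CONCLUSIONS AND FUTURE WORK

With dataset-dependent crowds and a random seed, hiding in a crowd has the same statistical power as approximate differential privacy, up to polynomial factors. Moreover, any private algorithm with small enough $\delta$ can be given an additional anonymity guarantee that holds for every outcome of the seed.

Three questions remain. First, our construction computes output probabilities of $M$ and solves a large game, and it stores information in multiplicities. An efficient and more natural construction would be valuable. Second, the cost of simulation lies between $m^2+km$ and $km^2$, up to logarithmic factors, and it may be lower for statistical tasks. Third, the power of Definition 2 without a seed is still uncharacterized.

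## 8. REFERENCES

[1] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[2] V. Bindschaedler, R. Shokri, and C. A. Gunter. Plausible deniability for privacy-preserving data synthesis. *PVLDB*, 2017. arXiv:1708.07975.

[3] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023. arXiv:2303.12921.

[4] M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. In *ITCS*, 2016.

[5] Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In *FOCS*, 2023.

[6] V. Chvátal and P. Erdős. Biased positional games. *Annals of Discrete Mathematics*, 2, 1978.

[7] A. Cohen and K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS*, 2020.

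[8] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. In *NeurIPS*, 2023.

[9] J. Domingo-Ferrer and J. Soria-Comas. From t-closeness to differential privacy and vice versa in data anonymization. *Knowledge-Based Systems*, 2015. arXiv:1512.05110.

[10] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[11] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014. arXiv:1402.6278.

[12] J. Gehrke, M. Hay, E. Lui, and R. Pass. Crowd-blending privacy. In *CRYPTO*, 2012.

[13] B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. In *NeurIPS*, 2021.

[14] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NIPS*, 2012.

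[15] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[16] M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

[17] D. Kifer and B.-R. Lin. Towards an axiomatization of statistical privacy and utility. In *PODS*, 2010.

[18] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

[19] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy. In *ASIACCS*, 2012. arXiv:1101.2604.

[20] T. Li and N. Li. Microdata publishing with algorithmic privacy guarantees. Manuscript, Purdue University.

[21] A. Shamir. How to share a secret. *CACM*, 22(11), 1979.

[22] L. Sweeney. k-anonymity: A model for protecting privacy. *Int. J. Uncertain. Fuzz.*, 10(5), 2002.

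## APPENDIX

**Proof of Theorem 4.**

PROOF. Let $p$ be a large prime and $y$ a uniform secret in $\mathbb F_p$. We share $y$ among $N$ distinct tuples in one of two ways, using whichever gives the smaller $m$.

- *Pairs.* The tuples are $(i,0,a_i)$ and $(i,1,a_i+y)$ for $i\le N/2$, with independent uniform $a_i$. A set of shares is *authorized* if it contains a complete pair.
- *Threshold sharing [21].* The tuples are $(i,g(i))$ for $1\le i\le N$, where $g$ is a uniform polynomial of degree at most $\lfloor N/k\rfloor$ with $g(0)=y$. A set is authorized if it has more than $N/k$ shares.

An authorized set determines $y$. Any fixed unauthorized set is independent of $y$.

A block of $O(\sqrt N)$ draws in the first case, or $O(N/k)$ draws in the second, is authorized with probability at least $1/2$. The algorithm $M$ splits its input into $O(\log(1/\delta))$ such blocks. Each block votes for the secret it reconstructs by a fixed rule, or votes blank. Then $M$ applies Fact 1. It is $(1,\delta)$-DP, and $Q_D(y)\ge0.9$ for suitable constants.

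Now fix a seed of an anonymous scheme. We apply Definition 2 repeatedly, each time following a deletion or replacement that it guarantees, until the set of remaining values is unauthorized.

For pairs, we maintain that all members of complete pairs have multiplicity one, except possibly one member of multiplicity two. We attack the mate of that member if it exists, and otherwise any member of a complete pair. The attacked value vanishes, which destroys its pair, and at most one other value gains a copy. So the invariant persists, and no complete pair remains after $N/2$ steps.

For threshold sharing, we attack a value of least positive multiplicity, as long as that value is light. If Condition 1 holds, we delete the tuple. Otherwise one of its $k-1$ replacements has a different value, and we use it. Each such replacement strictly increases the sum of the squared multiplicities, and there are at most $N$ deletions. So the process ends after a number of steps bounded in terms of $N$. All remaining values are then heavy, so there are at most $N/k$ of them.

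In both cases, for some $\Lambda$ that depends only on $N$,
$$\Pr[A_r(D)=y]\le e^{\Lambda}\sum_c\Pr[A_r(D_c)=y].$$
Here $c$ ranges over the at most $(N+1)^N$ multiplicity vectors with unauthorized support and total at most $N$, and $D_c$ is the corresponding dataset. Each term has mean at most $1/p$ over the sharing. For large $p$, the scheme therefore outputs $y$ with probability below $0.1$ on some $D$. □

**Proof of Theorem 5.**

PROOF. The private algorithm lets pairs of distinct points vote for the line through them, and applies Fact 1.

For the lower bound, fix a seed, let $n$ be the sample size, and put $\gamma=1/(20n^2)$. Call a point *popular* if it blends with at least $\gamma p^2$ points. Consider $z=\lceil\ln(1/\gamma)/\gamma\rceil$ uniform random points. A given popular point blends with none of them with probability at most $\gamma$. So there is a set $\mathcal N$ of at most $z$ points such that all but $\gamma p^2$ popular points blend with a member of $\mathcal N$.

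Choose the line uniformly. Each sample point is then uniform in the plane. Given that point, any other sample point equals it with probability $1/p$, and is otherwise uniform among the points with a different first coordinate. Hence, except with probability
$$n^2(1/p+2\gamma)+n\gamma\le n^2/p+3/20,$$
no unpopular tuple blends with another tuple of the sample, and every popular tuple blends with a member of $\mathcal N$.

In that event, delete the unpopular tuples one by one, and then replace the popular ones by members of $\mathcal N$. This changes each output probability by a factor of at most $e^n$. It leads to one of at most $(z+1)^n$ datasets, and this list of datasets does not depend on the line.

There are $p^2$ lines, so the success probability is at most
$$n^2/p+3/20+e^n(z+1)^n/p^2 .$$
For this to reach $2/3$, we need $n=\Omega(\log p/\log\log p)$. □

**Proof of Theorem 6.**

PROOF. Let $R=100d$ and $\Gamma=\{0,\dots,3R\}^d$, with the $\ell_\infty$ distance. Let $K$ be sufficiently large in terms of $d$.

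A distribution is specified by a naming $\nu:\Gamma\to\{1,\dots,K\}$ and a point $z\in[0,3R]^d$. To draw a tuple, round each coordinate of $z$ to an adjacent integer, independently and without bias, obtaining $v\in\Gamma$. The tuple consists of $v$ and the names of all points within distance $R$ of $v$. The valid outputs are the pairs $(c,\nu(c))$ with $c\in\Gamma$.

The private algorithm partitions $\mathbb Z^d$ into cubes of side $R$, with a uniform random shift. Each tuple votes for $(c,\nu(c))$, where $c$ is the least point of $\Gamma$ in its cube. The sample lies in one unit cube, so all votes agree with probability at least $1-d/R=0.99$. Fact 1 then applies.

Let $A$ be a single semantically $(2,1)$-anonymous algorithm with error $1/3$ on $n$ tuples. We may assume $n\le d$. For a naming $\nu$ and a multiset $x$ of at most $n$ points, let $f_x(c)$ be the probability that $A$ outputs $(c,\nu(c))$ on the corresponding tuples. The number $J$ of pairs $(x,c)$ does not depend on $K$.

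Suppose $c$ is at distance more than $R$ from all of $x$. Then $f_x(c)$ has mean at most $1/K$ over a uniform $\nu$. For large $K$, Markov's inequality and a union bound give a naming under which all such values are at most $K^{-1/2}$. Fix this naming.

By pigeonhole, there is $\tau\in[K^{-1/2},e^JK^{-1/2}]$ such that no $f_x(c)$ lies in $(\tau,e\tau]$. For large $K$, we also have $\tau<1/(2|\Gamma|)$. Define
$$\phi(x)=\{c:f_x(c)>\tau\}.$$
Every member of $\phi(x)$ is within distance $R$ of a point of $x$. By the choice of $\tau$, any deletion or replacement guaranteed by Definition 2 preserves $\phi$ exactly.

Draw $x=(x_1,\dots,x_n)$ from the distribution at $z$. Given the other points $x_{-i}$, the set $\phi(x)$ takes at most $n$ values. Since the points are independent, the Shannon entropy satisfies
$$\mathrm{Ent}(\phi)=\sum_i I(\phi;x_i\mid x_{<i})\le\sum_i I(\phi;x_i\mid x_{-i})\le n\log n .$$

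With probability at least $1/3$ over $x$, the algorithm succeeds on $x$ with probability at least $1/2$, and then $\phi(x)$ is nonempty. By the entropy bound, some nonempty value of $\phi$ has probability above $\gamma=(2n)^{-4n}$.

For each nonempty $\Phi\subseteq\Gamma$, let $U_\Phi$ be the set of $z$ at which $\Pr[\phi(x)=\Phi]>\gamma$. These sets are relatively open, because the distribution depends continuously on $z$, and they cover $[0,3R]^d$. Each has diameter at most $2R+2<3R$, since its points are within $R+1$ of any member of $\Phi$.

Lebesgue's covering theorem states that if no set of a finite open cover of a $d$-dimensional cube meets two opposite faces, then some point lies in $d+1$ of the sets. At such a point, $d+1$ disjoint events each have probability above $\gamma$. Hence $(2n)^{4n}>d+1$, which gives $n=\Omega(\log d/\log\log d)$. □
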